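# Disguising Stochastic Bandit Algorithms as Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a bandit algorithm can pass for its own best arm before an observer, such as a corralling algorithm, that sees its rewards but not its actions. We measure this by the KL divergence between the reward stream and i.i.d. draws from the best arm. For $k$ Bernoulli arms, we determine its optimal behavior when the algorithm uses $\kappa\log_2T$ secret random bits in $T$ rounds. For $\kappa<k-1$ the divergence grows like $(k-1-\kappa)\log T$. For $k-1\le\kappa\le 2k-1$ it is finite over an infinite horizon, and the part left after round $n$ decays with exponent $\beta=(\kappa+1)/k-1$, at the price of $1+\beta$ times the Lai–Robbins regret. Further bits do not help, and we find the exact constant in the limiting rate $1/n$. When base learners have finite divergence, every almost-sure guarantee of every stochastic bandit algorithm carries over to its use as a corralling algorithm.

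## 1 Introduction

We consider the problem of making a bandit algorithm look like a single arm. In the corralling model of Arora, Marinov and Mohri (2021), a master selects one of several base learners in each round. It observes the reward, but never learns which arm the learner played. Their example is an advertising platform choosing among companies, each of which runs a proprietary algorithm on its own ads.

If each learner's rewards were i.i.d. draws from its best arm, the master would face an ordinary bandit problem. They are not, and the difference matters: Theorem 4.3 of Arora et al. shows that a UCB-style master over single copies of UCB-I can have nearly linear expected regret. The usual response is to redesign the master. We ask about the learner instead. *How different from its best arm does a learning algorithm have to look?* An advertiser that wants to keep its experiments confidential faces the same question.

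A deterministic algorithm such as UCB-I cannot hide. An observer who knows its code can replay it on the rewards, recover its actions, and check that the rounds assigned to a suboptimal arm have a lower mean. The law of the reward stream is then singular with respect to the i.i.d. law. Secret randomness helps, because a hidden random choice between Bernoulli arms is again a Bernoulli arm, a fact that Arora et al. use in a lower bound (their Appendix B.3). But secrecy is consumed over time. Any reward that tells the learner that an arm is bad also helps the observer test a guess about the secret.

**Related work.** Corralling was introduced by Agarwal et al. (2017). Gap-dependent guarantees were obtained by Arora et al. (2021), Cutkosky et al. (2020) and Dann et al. (2023), among others. Each of these works analyzes a particular master under regret or stability assumptions on the learners.

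Our criterion comes from covert communication (Bash et al., 2013), where Bloch (2016) determined the length of the secret key. The closest bandit work is that of Chang and Bloch (2023), who bound the error exponents of best-arm identification when the outputs must resemble those of a known null action. In our problem the law to be imitated belongs to the unknown best arm, and the horizon is infinite. Vurankaya et al. (2025) consider an observer who does see the actions, and impose a per-round divergence budget relative to Thompson sampling.

Logarithmic regret, or the per-round bound $O(1/t)$ of Zhan et al. (2025), by itself bounds our divergence only by $O(\log T)$. Fan and Glynn (2021) showed that lighter regret tails require proportionally more exploration than the bound of Lai and Robbins (1985). Our Theorem 3.1 is an almost-sure variant of that argument.

Our sampling rule combines exploration at rate $1/t$ (Auer et al., 2002) with testing, tracking and recovery steps of the kind used by Combes et al. (2017) and Lattimore and Szepesvári (2017). Reusing a partly leaked secret through pairwise independent hashing goes back to Impagliazzo, Levin and Luby (1989) and Impagliazzo and Zuckerman (1989). To our knowledge, the key rates and the constant in the $1/n$ rate are new.

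**Contributions.** Let $D(n,T)$ be the divergence accumulated in rounds $n+1,\dots,T$. Let $C$ be the Lai–Robbins constant and $\sigma^2$ the variance of the best arm. With $(\kappa+o(1))\log_2T$ secret bits, the optimal behavior is as follows.

| Key rate | Optimal divergence | Optimal regret at that divergence |
|---|---|---|
| $0\le\kappa<k-1$ | $D(0,T)\sim(k-1-\kappa)\log T$ | $C\log T$ |
| $\kappa=(1+\beta)k-1$, $0\le\beta<1$ | $D(n,\infty)=O(n^{-\beta})$, and no larger exponent | $(1+\beta)C\log T$ |
| $\kappa\ge 2k-1$ | $D(n,\infty)\sim 2C^2/(\sigma^2n)$ | $2C\log T$ |

The thresholds $k-1$ and $2k-1$ do not depend on the means. As in the Lai–Robbins theory, optimality is among learners that achieve the stated order on every instance. Section 3 gives the lower bounds, Section 4 gives an algorithm that matches them, and Section 5 draws the consequences for corralling. All proofs are in the appendices.

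## 2 Preliminaries

There are $k\ge2$ Bernoulli arms. An *instance* is a vector $\mu\in(0,1)^k$ with a unique largest coordinate $\mu^*=\mu_{j^*}$.

A learner has two independent sources of randomness: a *secret tape* $S_1,S_2,\dots$ of fair bits, and i.i.d. *public coins* $Z_1,Z_2,\dots$. In round $t$ it sees $Z_t$ and reads finitely many further secret bits, in order. It then plays an arm $A_t$ and receives $X_t\sim\mathrm{Ber}(\mu_{A_t})$. Every decision, including whether to read another bit, is a function of what it has seen. Any randomized bandit algorithm can be written in this form.

Let $B_t$ be the total number of secret bits read when $A_t$ is chosen. We call $\xi_t=(S_1,\dots,S_{B_t})$ the *key*, and $\limsup_t B_t/\log_2t$ the *key rate*.

The observer knows the learner's code and the instance, and sees $Y_t=(Z_t,X_t)$. Let $P$ be the law of the whole process under $\mu$. Let $Q$ be its law when all $k$ means are replaced by $\mu^*$. Under $Q$ the rewards are i.i.d. and independent of both sources of randomness.

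**Notation.** Expectations are under $P$, and $\log$ is the natural logarithm. Asymptotic notation refers to a fixed instance. We write $d(p,q)$ for the KL divergence between Bernoulli laws, and set
$$\Delta_j=\mu^*-\mu_j,\qquad d_j=d(\mu_j,\mu^*),\qquad C=\sum_{j\ne j^*}\frac{\Delta_j}{d_j},\qquad \sigma^2=\mu^*(1-\mu^*).$$
The smallest positive gap is $\Delta_{\min}$. Arm $j$ is played $N_j(t)$ times in the first $t$ rounds, and the regret is $R(T)=\sum_{t\le T}\Delta_{A_t}$.

Let $\mathcal G_t$ be the $\sigma$-field generated by $Y_1,\dots,Y_t$, and put $\rho_t=\mathbb E[\Delta_{A_t}\mid\mathcal G_{t-1},Z_t]$. The observer's forecast of $X_t$ is $\mu^*-\rho_t$. For $0\le n<T\le\infty$, define
$$D(n,T)=\sum_{t=n+1}^{T}\mathbb E\,d(\mu^*-\rho_t,\mu^*).$$
By the chain rule, this is the expected KL divergence between the laws of $(Y_t)_{n<t\le T}$ given $\mathcal G_n$ under $P$ and under $Q$. By convexity, it also bounds the divergence between the unconditional laws. We use the standard estimates
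$$2\rho^2\le d(\mu^*-\rho,\mu^*)\le\frac{\rho^2}{\sigma^2},\qquad d(\mu^*-\rho,\mu^*)\sim\frac{\rho^2}{2\sigma^2}\quad(\rho\to0).\tag{1}$$

**Definition 2.1.** For $\beta\ge0$, a learner is *$\beta$-covert* if $D(n,\infty)=O(n^{-\beta})$ on every instance.

Thus a learner is $0$-covert if its entire infinite reward stream is at finite divergence from that of its best arm.

## 3 Lower bounds for covert learners

We begin with the cost in regret. A learner that stays on a wrong arm for $n$ rounds is conspicuous, so a $\beta$-covert learner can afford this only with probability $O(n^{-1-\beta})$. That level of confidence requires extra exploration.

**Theorem 3.1.** *Let $\beta\ge0$, and suppose that $D(n,2n)\le n^{-\beta+o(1)}$ on every instance. Then, on every instance and for every $j\ne j^*$,*
$$\liminf_{t\to\infty}\frac{N_j(t)}{\log t}\ge\frac{1+\beta}{d_j}\quad\text{a.s.},\qquad \liminf_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\ge(1+\beta)C.$$

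For example, Thompson sampling has expected regret $(C+o(1))\log T$ (Kaufmann et al., 2012). It is therefore not $\beta$-covert for any $\beta>0$.

To count secret bits we compare two likelihood ratios. With $f_p$ the $\mathrm{Ber}(p)$ mass function, let
$$\Lambda_t=\prod_{u\le t}\frac{f_{\mu_{A_u}}(X_u)}{f_{\mu^*}(X_u)},\qquad L_t=\prod_{u\le t}\frac{f_{\mu^*-\rho_u}(X_u)}{f_{\mu^*}(X_u)}.$$
The first is the density of $P$ with respect to $Q$ for someone who knows the secret tape. The second is the density on $\mathcal G_t$. In particular, $\mathbb E\log L_T=D(0,T)$ and $\mathbb E[1/L_T]=1$.

**Lemma 3.2.** *Let $\pi_t$ be the conditional probability, given $\mathcal G_{t-1}$ and $Z_t$, of the key that the learner actually holds in round $t$. Then*
$$\pi_t=2^{-B_t}\Lambda_{t-1}/L_{t-1}.\tag{2}$$

By Theorem 3.1, each suboptimal arm contributes at least about $(1+\beta)\log t$ to $\log\Lambda_t$, whatever its gap. The key must pay for this evidence. It must also keep a reserve of $\beta\log t$ nats, or the observer can predict the next exploratory round too well. The total is $((1+\beta)(k-1)+\beta)\log t$.

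**Theorem 3.3.**

*(a) Suppose that $D(0,T)\le T^{o(1)}$ on every instance. On any instance where the key rate is almost surely at most $\kappa$,*
$$\liminf_{T\to\infty}D(0,T)/\log T\ge k-1-\kappa.$$

*(b) On every instance, the key rate of a $\beta$-covert learner is almost surely at least $(1+\beta)k-1$.*

Exploration lowers the mean reward even when its timing is perfectly hidden. This gives a limit that no amount of randomness removes.

**Theorem 3.4.** *On every instance, a $1$-covert learner satisfies*
$$\limsup_{n\to\infty}\,nD(n,\infty)\ \ge\ \frac1{2\sigma^2}\Big(\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\Big)^2\ \ge\ \frac{2C^2}{\sigma^2}.$$
*In particular, no learner is $\beta$-covert with $\beta>1$.*

Together with Theorem 3.1, this shows that a $1$-covert learner attaining the constant $2C^2/\sigma^2$ must have exactly twice the Lai–Robbins regret.

## 4 Covert exploration using hashing

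### 4.1 Algorithm and the main result

The algorithm runs in epochs, where epoch $m$ consists of the rounds $2^m\le t<2^{m+1}$. It mostly plays an incumbent arm $b=b_m$, and explores each other arm with probability proportional to $1/t$. It draws its actions by hashing its whole key with fresh public coins. It lengthens the key only to stay ahead of an estimate $G_t$ of $\log\Lambda_{t-1}$.

Below, $N_j$ and $\hat\mu_j$ denote the current count and empirical mean of arm $j$, and
$$\gamma=1+\beta,\qquad \epsilon_m=1/\log m,\qquad \hat d_j=\min\{d(\hat\mu_j,\hat\mu_b),\sqrt m\}.$$
The public coin $Z_t=(Z_{t,0},Z_{t,1},\dots)$ consists of independent uniform variables on $[0,1)$. Fix $m_0\ge3$ such that $km^2\le2^{m-1}$ for all $m\ge m_0$.

> **Algorithm 1** (hashed exploration, with parameter $\beta\in[0,1]$).
>
> Play the arms in turn in rounds $t<2^{m_0}$, and set $b_{m_0}=1$. For $m=m_0,m_0+1,\dots$, with $b=b_m$:
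>
> 1. *Test.* Epoch $m$ **passes** if, at its start, every $j\ne b$ has $\hat\mu_j<\hat\mu_b$ and $N_j\hat d_j\ge\gamma m\log2+2\log m$.
> 2. *Set rates.* For $j\ne b$, let $a_{m,j}=\min\{m^2,(\gamma+\epsilon_m)/\hat d_j\}$ if the epoch passes, and $a_{m,j}=m^2$ otherwise.
> 3. *In each round $t$ of the epoch:*
>    - (a) Set $w_{t,j}=a_{m,j}/t$ for $j\ne b$, and $w_{t,b}=1-\sum_{j\ne b}w_{t,j}$.
>    - (b) Let $G_t=\sum_{j\ne b}N_j(\hat d_j+\epsilon_m)$. Read secret bits, if needed, until $2^{B_t}\ge m^4t^\beta e^{G_t}$.
>    - (c) Let $U_t=Z_{t,0}+\sum_{i\le B_t}S_iZ_{t,i}\bmod 1$. Split $[0,1)$ into consecutive intervals of lengths $w_{t,1},\dots,w_{t,k}$, and play the arm whose interval contains $U_t$.
> 4. *Update.* If the epoch passed, set $b_{m+1}=b$. Otherwise let $b_{m+1}$ be the arm with the largest empirical mean, breaking ties by index.

The choice of $m_0$ ensures that $w_{t,b}\ge1/2\ge m^2/t$.

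**Theorem 4.1.** *For every $\beta\in[0,1]$, Algorithm 1 is $\beta$-covert. On every instance,*
$$\frac{B_t}{\log_2t}\to(1+\beta)k-1\quad\text{a.s.},\qquad \frac{\mathbb ER(T)}{\log T}\to(1+\beta)C.$$
*For $\beta=1$ it also satisfies $nD(n,\infty)\to2C^2/\sigma^2$.*

The algorithm remains optimal when it is given too few bits to be covert.

**Theorem 4.2.** *Let $0\le\kappa<k-1$. Run Algorithm 1 with $\beta=0$, replacing step 3(b) by $B_t=\lceil\kappa\log_2t\rceil$. On every instance,*
$$D(0,T)/\log T\to k-1-\kappa,\qquad \mathbb ER(T)/\log T\to C.$$

Both theorems rest on two lemmas about $r_t=\sum_jw_{t,j}\Delta_j$. The first concerns only the sampling rule.

**Lemma 4.3.** *For either key schedule, the following hold on every instance.*

1. $P(b_m\ne j^*)=O(2^{-\gamma m}m^{-2})$.
2. $\mathbb E|tr_t-\gamma C|\to0$, *and* $\mathbb E(r_t-\gamma C/t)^2=o(t^{-2})+O(t^{-\gamma}\log^{-2}t)$.
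3. $N_j(t)/\log t\to\gamma/d_j$ *almost surely, for each $j\ne j^*$.*

The second lemma says that reusing the key costs little as long as the observer cannot guess it.

**Lemma 4.4.** *For either key schedule and any constant $x$,*
$$\mathbb E[(\rho_t-x)^2\mid\mathcal G_{t-1}]\le\mathbb E[(r_t-x)^2+\pi_tr_t\mid\mathcal G_{t-1}].$$

### 4.2 Discussion regarding the use of randomness

The distribution $w_t$ typically has entropy of order $(\log t)/t$. Drawing every action with fresh secret randomness would therefore take order $\log^2T$ bits. Hashing saves a logarithmic factor because an exploratory round needs about $\log_2 t$ bits to place, while its reward reveals at most one.

The lower bounds hold with or without public coins, and the algorithm uses them. They can be removed in an almost-everywhere sense. For $\beta=0$, the divergence conditional on the whole sequence $Z$ has finite mean on each instance. By Fubini's theorem, almost every fixed value of $Z$ gives a learner with finite divergence and key rate $k-1$ on Lebesgue-almost every instance.

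## 5 Corralling with an arbitrary master

Consider $K$ independent base learners, each with its own instance, and let $\mu_i^*$ be the best mean of learner $i$. A learner advances only when it is selected, and then receives its true reward. There are no copies, restarts or importance weights. Each learner has already run for $n\ge0$ rounds when the master starts.

The master is *any* $K$-armed bandit algorithm. Let $\mathsf P$ be the law of its infinite transcript of selections and rewards. Let $\mathsf Q$ be that law when each learner $i$ is replaced by an i.i.d. $\mathrm{Ber}(\mu_i^*)$ arm. Write $\mathrm{Reg}_{\mathsf P}(T)$ and $\mathrm{Reg}_{\mathsf Q}(T)$ for the expected regrets against $\max_i\mu^*_i$, and $D_i$ for the divergence of learner $i$.

**Theorem 5.1.** *For every master, $\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\sum_iD_i(n,\infty)$. Consequently:*

*(a) If the learners are $0$-covert, then every event of $\mathsf Q$-probability one has $\mathsf P$-probability one, even for $n=0$.*

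*(b) If the learners run Algorithm 1 with $\beta=1$, then for all $n,T\ge1$, all events $E$ and all $\lambda\in(0,1]$,*
$$\mathsf P(E)\le2\,\mathsf Q(E)+\frac cn,\qquad \mathrm{Reg}_{\mathsf P}(T)\le(1+\lambda)\,\mathrm{Reg}_{\mathsf Q}(T)+\frac{cT}{\lambda n}.$$
*The constant $c$ depends on the learners' instances but not on the master.*

Part (a) transfers almost-sure regret bounds, consistency of estimators and almost-sure termination, with no new analysis of the master. Part (b) transfers fixed-confidence guarantees, including those that hold uniformly in time. The master needs neither the learners' regret bounds nor their numbers of arms.

The theorem gives no bound on expected regret when $n=0$, since rare events can then dominate the expectation. Such events are the source of the nearly linear regret found by Arora et al.

## 6 Conclusion

We determined how closely a bandit algorithm can imitate its best arm, and what this costs in regret and in secret randomness. The results are asymptotic, and the lower-order terms of Algorithm 1 are not tuned for practical horizons. We leave open whether public coins can be removed on every instance. It would also be interesting to treat larger reward alphabets, where the distortions caused by different suboptimal arms can partly cancel.

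## A Proofs from Section 3

We regard the successive rewards of each arm as an i.i.d. sequence drawn in advance. We use the Donsker–Varadhan inequality: for probability measures $\nu,\nu'$ and bounded $g$,
$$\mathbb E_\nu\, g\le\mathrm{KL}(\nu\,\|\,\nu')+\log\mathbb E_{\nu'}e^g.\tag{3}$$

**Proof of Theorem 3.1.** Fix $j\ne j^*$ and $\mu^*<\theta<\lambda<1$. Let $\mu'$ be the instance obtained by raising $\mu_j$ to $\lambda$, and let $P',Q',D'$ be the corresponding objects. Let $E_n$ be the event that the average of $X_{n+1},\dots,X_{2n}$ is at most $\theta$.

Under $Q'$ the rewards are i.i.d. $\mathrm{Ber}(\lambda)$, so $Q'(E_n)\le e^{-2cn}$ with $c=(\lambda-\theta)^2$. Apply (3) to the laws of these $n$ rewards, with $g=cn\mathbf 1_{E_n}$. This gives
$$cn\,P'(E_n)\le D'(n,2n)+e^{-cn},\qquad\text{so}\qquad P'(E_n)\le n^{-1-\beta+o(1)}.$$
Under $P$ every reward has conditional mean at most $\mu^*$. The Azuma–Hoeffding inequality gives $P(E_n^c)\le e^{-2n(\theta-\mu^*)^2}$.

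Let $\ell_t$ be the log-density of $P$ with respect to $P'$ for the secret tape and the first $t$ rounds. It is the sum of the first $N_j(t)$ terms of a bounded i.i.d. sequence with mean $d(\mu_j,\lambda)$. For $\epsilon\in(0,1)$,
$$P\big(\ell_{2n}\le(1+\beta-\epsilon)\log n\big)\le P(E_n^c)+n^{1+\beta-\epsilon}P'(E_n)\le n^{-\epsilon+o(1)}.$$
This is summable over powers of two. Hence, almost surely, $\ell_{2n}>(1+\beta-\epsilon)\log n$ for all large powers of two $n$.

In particular $N_j(t)\to\infty$, and the strong law gives $\ell_t/N_j(t)\to d(\mu_j,\lambda)$. Since $N_j$ is nondecreasing,
$$\liminf_t \frac{N_j(t)}{\log t}\ge\frac{1+\beta-\epsilon}{d(\mu_j,\lambda)}\quad\text{a.s.}$$
Let $\epsilon\downarrow0$ and $\lambda\downarrow\mu^*$ along sequences. Fatou's lemma then gives the regret bound. ∎

**Proof of Lemma 3.2.** Fix the data $(Y_1,\dots,Y_{t-1},Z_t)$. Replaying the learner on these data maps a tape to a key $\xi_t$ and to actions $A_1,\dots,A_t$. The actions depend on the tape only through the key. Because bits are read in order, the possible keys form a prefix-free set, and a possible key $s$ occurs exactly when the tape begins with $s$.

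Under $Q$ the tape is independent of the data, so $s$ has conditional probability $2^{-|s|}$. The density of $P$ with respect to $Q$ for the tape and the data together is $\Lambda_{t-1}$. Given the data, this is a function of the key. The density for the data alone is $L_{t-1}$, because $Z_t$ is independent of the past under both laws. Bayes' rule gives (2). ∎

**Proof of Theorem 3.3.** Theorem 3.1 applies in both parts, with $\beta=0$ in part (a). By the strong law, $\log\Lambda_t=\sum_{j\ne j^*}N_j(t)(d_j+o(1))$. Therefore
$$\liminf_t\frac{\log\Lambda_t}{\log t}\ge(1+\beta)(k-1)\quad\text{a.s.}\tag{4}$$

(a) Since $\pi_{T+1}\le1$, identity (2) gives $\log L_T\ge\log\Lambda_T-B_{T+1}\log2$. By (4), $\liminf_T\log L_T/\log T\ge k-1-\kappa$ almost surely. The negative part of $\log L_T$ has mean at most $\mathbb E[1/L_T]=1$. Applying Fatou's lemma to the positive part proves the claim.

(b) Under $Q$, the process $L_t$ is a nonnegative martingale, so $\sup_tL_t<\infty$ almost surely. Since $D(0,\infty)<\infty$, the law of $(Y_t)_{t\ge1}$ under $P$ is absolutely continuous with respect to its law under $Q$. Thus $\sup_tL_t<\infty$ also holds $P$-almost surely.

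Given $\mathcal G_{t-1}$ and $Z_t$, the key determines $A_t$. Keeping only the true key in the posterior average that defines $\rho_t$ gives $\rho_t\ge\pi_t\Delta_{A_t}$. Hence
$$\mathbb E\rho_t^2=\mathbb E[\rho_t\Delta_{A_t}]\ge\Delta_{\min}^2\,\mathbb E[\pi_t\mathbf 1\{A_t\ne j^*\}].$$
By (1), it follows that $\sum_{t>n}\mathbb E[\pi_t\mathbf 1\{A_t\ne j^*\}]=O(n^{-\beta})$. Summing over dyadic blocks shows that, for every $\epsilon>0$,
$$\mathbb E\sum_tt^{\beta-\epsilon}\,\pi_t\mathbf 1\{A_t\ne j^*\}<\infty.$$
So, almost surely, $\pi_t\le t^{-\beta+\epsilon}$ in all sufficiently late rounds with $A_t\ne j^*$. There are infinitely many such rounds by Theorem 3.1. Along them, (2) and (4) give
$$B_t\log2=\log\Lambda_{t-1}-\log L_{t-1}-\log\pi_t\ge\big((1+\beta)(k-1)+\beta-\epsilon-o(1)\big)\log t.$$
Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.4.** Put $a=\limsup_nnD(n,\infty)<\infty$ and $x_t=\mathbb E\Delta_{A_t}=\mathbb E\rho_t$. By Jensen's inequality, the $t$-th term of $D(0,\infty)$ is at least $d(\mu^*-x_t,\mu^*)$. Hence $x_t\to0$, and
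$$\sum_{t\le T}t\,d(\mu^*-x_t,\mu^*)\le\sum_{n=0}^{T-1}D(n,\infty)\le(a+o(1))\log T.$$
By (1), $\sum_{t\le T}tx_t^2\le(2\sigma^2a+o(1))\log T$. The Cauchy–Schwarz inequality now gives
$$(\mathbb ER(T))^2\le\Big(\sum_{t\le T}tx_t^2\Big)\Big(\sum_{t\le T}\frac1t\Big)\le(2\sigma^2a+o(1))\log^2T.$$
This is the first inequality. The second is Theorem 3.1 with $\beta=1$. A $\beta$-covert learner with $\beta>1$ would be $1$-covert with $a=0$, which contradicts $C>0$. ∎

## B Proofs from Section 4

### B.1 The sampling rule

Given the secret tape and the past, $U_t$ is uniform because of the term $Z_{t,0}$. Thus $A_t$ has conditional law $w_t$, whatever the key schedule.

We use two standard bounds. Let $\bar X_{j,n}$ be the average of the first $n$ rewards of arm $j$. Hoeffding's maximal inequality gives
$$P\big(\exists n\ge n_0:\ |\bar X_{j,n}-\mu_j|>\delta\big)\le2e^{-2n_0\delta^2}.\tag{5}$$
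Next, let $I$ be a fixed set of rounds, and let $(q_t)_{t\in I}$ be nonnegative constants with sum $M$. For $x>0$,
$$P\big(w_{t,j}\ge q_t\text{ for all }t\in I,\text{ and }j\text{ is played at most }M-x\text{ times in }I\big)\le e^{-x^2/(2M)}.\tag{6}$$
This is the Chernoff bound from the supermartingale $\exp\sum_{t\in I}\big((1-e^{-\lambda})w_{t,j}-\lambda\mathbf 1\{A_t=j\}\big)$ with $\lambda=x/M$. Note also that the sum of $1/t$ over an epoch is at least $\log2$.

**Proof of Lemma 4.3.** Throughout, $m$ is sufficiently large. We call a probability *negligible* if it is $O(m^{-p})$ for every $p$.

*Step 1: the incumbent's mean is well estimated.* Call arm $j$ *well sampled* in epoch $l$ if $w_{t,j}\ge l^2/t$ throughout that epoch. The incumbent is always well sampled, and every arm is well sampled in an epoch that fails its test. By step 4 of the algorithm, $b_m$ is therefore well sampled in epoch $m-1$.

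Let $F_m$ be the event that every arm well sampled in epoch $m-1$ satisfies $|\hat\mu_j-\mu_j|\le m^{-1/4}$ at all times from the end of that epoch on. By (6), each such arm is played at least $m^2/4$ times, except with probability $e^{-\Omega(m^2)}$. By (5),
$$P(F_m^c)=O\big(e^{-m^{3/2}/2}\big).\tag{7}$$

*Step 2: the incumbent is rarely wrong.* Work on $F_m\cap F_{m+1}$. If epoch $m$ fails, then all means are accurately estimated at its end, and $b_{m+1}=j^*$. So $b_{m+1}\ne j^*$ requires epoch $m$ to pass with $b_m\ne j^*$.

In that case $\hat\mu_{j^*}<\hat\mu_{b_m}\le\theta$ at the start of epoch $m$, where $\theta=\mu^*-\Delta_{\min}/2$. Put $y=\gamma m\log2+2\log m$. The test implies that, for some $n\ge1$,
$$\bar X_{j^*,n}\le\theta\qquad\text{and}\qquad n\,d(\bar X_{j^*,n},\theta)\ge y.$$
For $p\le\theta\le\mu^*$ we have $d(p,\mu^*)\ge d(p,\theta)+d(\theta,\mu^*)$. Chernoff's bound therefore gives the displayed event probability at most $e^{-y-nd(\theta,\mu^*)}$ for each $n$. The sum over $n$ is $O(e^{-y})$. Together with (7), this proves claim 1.

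*Step 3: the test rarely fails.* Since $\hat d_j\le\sqrt l$ in epoch $l$, every arm has $w_{t,j}\ge m^{-1/2}/t$ throughout epochs $m_0,\dots,m-1$. By (6), every arm has at least $\sqrt m/2$ plays at the start of epoch $m$, except with negligible probability.

Let $H_m$ be the event that $b_m=j^*$ and that, at the start of epoch $m$, $|\hat\mu_j-\mu_j|\le m^{-1/8}$ for all $j$. By (5) and claim 1, $P(H_m^c)$ is negligible. By a union bound, so is the probability that $H_l$ fails for some $l\in[\sqrt m,m]$.

On $H_l$ we have $\hat d_j=d_j+O(l^{-1/8})$ at the start of epoch $l$, for all $j\ne j^*$. Hence
$$a_{l,j}=(\gamma+\epsilon_l)/d_j+O(l^{-1/8})\quad\text{if epoch $l$ passes},\tag{8}$$
and $a_{l,j}=l^2$ otherwise. Suppose that $H_l$ holds for all $l\in[\sqrt m,m]$. Since $\epsilon_l\ge\epsilon_m$, all these rates are then at least $(\gamma+\epsilon_m)/d_j-O(m^{-1/16})$.

Apply (6) to epochs $\lceil\sqrt m\rceil,\dots,m-1$ with $x=m^{3/4}$. Except with negligible probability, at the start of epoch $m$ every $j\ne j^*$ satisfies
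$$N_j\hat d_j\ge(\gamma+\epsilon_m)\,m\log2-O(m^{15/16})\ge\gamma m\log2+2\log m.$$
On $H_m$ we also have $\hat\mu_j<\hat\mu_{j^*}$. Let $V_m$ be the event that $H_m$ holds and epoch $m$ passes. We have shown that $P(V_m^c)$ is negligible.

*Step 4: conclusion.* Let $t$ belong to epoch $m$. There are three cases.

- On $V_m$, (8) gives $tr_t=\gamma C+O(1/\log m)$.
- On $\{b_m=j^*\}\setminus V_m$ we have $tr_t\le km^2$, and this event has negligible probability.
- On $\{b_m\ne j^*\}$ we have $r_t\le1$, and this event has probability $O(t^{-\gamma}\log^{-2}t)$.

Since $\gamma\ge1$, these bounds prove claim 2.

By the Borel–Cantelli lemma, $V_m$ holds for all large $m$ almost surely. So $tw_{t,j}\to\gamma/d_j$ for each $j\ne j^*$. Lévy's conditional form of the Borel–Cantelli lemma gives $N_j(t)/\sum_{u\le t}w_{u,j}\to1$, which proves claim 3. ∎

### B.2 Reusing the key

**Proof of Lemma 4.4.** In the initial rounds $\rho_t=r_t$, and there is nothing to prove. In later rounds, condition on $\mathcal G_{t-1}$. The algorithm fixes $\xi_t$ and $w_t$ without using $Z_t$. So the posterior $p(s)$ of the key does not depend on $Z_t$, and $r_t$ is a function $r(s)$ of the key.

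Let $U(s)$ be the hash of a possible key $s$, and let $\Delta(s)$ be the gap of the arm that the algorithm would play with that key. Then $\rho_t=\sum_sp(s)\Delta(s)$.

The possible keys are prefix-free, so two distinct ones $s,s'$ differ at a position $i$ that belongs to both. Say $s_i=1$ and $s'_i=0$. Given all coordinates of $Z_t$ other than $0$ and $i$, there are constants $c,c'$ such that
$$(U(s),U(s'))=(Z_{t,0}+Z_{t,i}+c,\ Z_{t,0}+c')\bmod1.$$
This pair is uniform on $[0,1)^2$. Hence the variables $\Delta(s)$ are pairwise independent. Each takes values in $[0,1]$ and has mean $r(s)$, so its variance is at most $r(s)$. Therefore
$$\mathbb E[(\rho_t-x)^2\mid\mathcal G_{t-1}]\le\Big(\sum_sp(s)r(s)-x\Big)^2+\sum_sp(s)^2r(s).$$
By Jensen's inequality, the first term is at most $\mathbb E[(r_t-x)^2\mid\mathcal G_{t-1}]$. The second equals $\mathbb E[\pi_tr_t\mid\mathcal G_{t-1}]$. ∎

### B.3 Divergence bounds

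**Proof of Theorem 4.1.** Since $\mathbb E\Delta_{A_t}=\mathbb Er_t$, claim 2 of Lemma 4.3 gives the regret.

By claims 1 and 3, almost surely $b_m=j^*$ for all large $m$, and $G_t/\log t\to\gamma(k-1)$. The number $B_t$ is the running maximum of $\lceil(G_t+\beta\log t+4\log m)/\log2\rceil$. Hence
$$B_t/\log_2t\to\gamma(k-1)+\beta=\gamma k-1.$$

To bound the divergence, let $t$ belong to a late epoch $m$, and work on $F_m\cap\{b_m=j^*\}$. The function $q\mapsto d(p,q)$ is bounded and Lipschitz near $\mu^*$, uniformly in $p\in[0,1]$. Since $|\hat\mu_{j^*}-\mu^*|\le m^{-1/4}=o(\epsilon_m)$, we get $d(\hat\mu_j,\mu^*)\le\hat d_j+\epsilon_m$. Thus
$$\log\Lambda_{t-1}=\sum_{j\ne j^*}N_j\big(d(\hat\mu_j,\mu^*)-d(\hat\mu_j,\mu_j)\big)\le G_t.$$
Step 3(b) and (2) now give $\pi_t\le m^{-4}t^{-\beta}/L_{t-1}$. On the same event, $r_t\le km^2/t$. Outside it we use $\pi_tr_t\le1$. By (7), claim 1 and $\mathbb E[1/L_{t-1}]=1$,
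$$\mathbb E[\pi_tr_t]\le km^{-2}t^{-\gamma}+P(F_m^c)+P(b_m\ne j^*)=O(t^{-\gamma}\log^{-2}t).$$
Lemma 4.4 with $x=\gamma C/t$, together with claim 2, yields
$$\mathbb E(\rho_t-\gamma C/t)^2=o(t^{-2})+O(t^{-\gamma}\log^{-2}t).\tag{9}$$

If $\beta<1$, then $\mathbb E\rho_t^2=O(t^{-1-\beta}\log^{-2}t)$. By (1), $D(n,\infty)=O(n^{-\beta})$.

If $\beta=1$, then (9) says that $t\rho_t\to2C$ in $L^2$. By (1), $t^2d(\mu^*-\rho_t,\mu^*)$ tends to $2C^2/\sigma^2$ in probability. It is dominated by the uniformly integrable sequence $t^2\rho_t^2/\sigma^2$, so its mean has the same limit. Dividing by $t^2$ and summing over $t>n$ gives $nD(n,\infty)\to2C^2/\sigma^2$. ∎

**Proof of Theorem 4.2.** The regret again follows from Lemma 4.3. Fix $\alpha>k-1-\kappa$ and set $M=T^\alpha$. A direct computation gives
$$\mathbb E[L_t/L_{t-1}\mid\mathcal G_{t-1},Z_t]=1+\rho_t^2/\sigma^2.$$
Applying $\log(1+u)\le u$ to the increments of $\log(M+L_t)$, we obtain
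$$D(0,T)\le\mathbb E\log(M+L_T)\le\log(M+1)+\frac1{\sigma^2}\sum_{t\le T}\mathbb E\Big[\frac{L_{t-1}}{M+L_{t-1}}\,\rho_t^2\Big].$$
For $t\le T$, identity (2) and the bound $\pi_t\le1$ give
$$\frac{L_{t-1}}{M+L_{t-1}}\,\pi_t\le\eta_t:=\min\{1,\ 2^{-B_t}\Lambda_{t-1}t^{-\alpha}\}.$$
Since $L_{t-1}$ is $\mathcal G_{t-1}$-measurable, Lemma 4.4 with $x=0$ yields
$$D(0,T)\le\log(T^\alpha+1)+\frac1{\sigma^2}\sum_{t\le T}\mathbb E[r_t^2+\eta_tr_t].$$

By claim 2 of Lemma 4.3, $\sum_t\mathbb Er_t^2<\infty$. By claim 3 and the strong law, $\Lambda_t=t^{k-1+o(1)}$, so $\eta_t\to0$ almost surely. Therefore
$$t\,\mathbb E[\eta_tr_t]\le C\,\mathbb E\eta_t+\mathbb E|tr_t-C|\to0.$$
This shows that $D(0,T)\le(\alpha+o(1))\log T$. Letting $\alpha\downarrow k-1-\kappa$ proves the upper bound on every instance. Theorem 3.3(a) then applies and gives the matching lower bound. ∎

## C Proof of Theorem 5.1

Indexed by its own rounds, each learner's reward sequence has a law that does not depend on the master, and the $K$ sequences are independent. The transcript is a function of these sequences after round $n$ and of the master's own randomness. Additivity of KL divergence and the data-processing inequality give
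$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\delta_n:=\sum_iD_i(n,\infty).$$
Finite divergence implies $\mathsf P\ll\mathsf Q$, which proves (a).

For (b), Theorem 4.1 gives $\delta_n=O(1/n)$. Let $f$ be a $[0,1]$-valued function of the transcript. For $\lambda\in(0,1]$ we have $e^{\lambda f}\le1+(\lambda+\lambda^2)f$, so (3) with $g=\lambda f$ yields
$$\mathbb E_{\mathsf P}f\le(1+\lambda)\,\mathbb E_{\mathsf Q}f+\delta_n/\lambda.\tag{10}$$
Taking $f=\mathbf 1_E$ and $\lambda=1$ proves the first inequality.

For the second, let $i_t$ be the learner selected in round $t$, and take
$$f=\frac1T\sum_{t\le T}\big(\max_i\mu_i^*-\mu^*_{i_t}\big).$$
Then $\mathrm{Reg}_{\mathsf Q}(T)=T\,\mathbb E_{\mathsf Q}f$. The regret $\mathrm{Reg}_{\mathsf P}(T)$ equals $T\,\mathbb E_{\mathsf P}f$ plus the learners' expected regrets against their own best arms. Each learner contributes at most its expected regret over its own rounds $n+1,\dots,n+T$. By claim 2 of Lemma 4.3, this is $\sum_{t=n+1}^{n+T}O(1/t)=O(T/n)$. Combining this with (10) completes the proof. ∎
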